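\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}

\begin{document}

\title[An Euler identity for definable functions]{On an Euler identity for definable functions and switched subgradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Tame geometry, \L ojasiewicz inequality, subgradients, Lipschitz stratifications, common Lyapunov function}
\subjclass{32B20, 49J52, 34D20, 03C64}

\begin{abstract}
Let $f_1,\dots,f_p$ be locally Lipschitz functions on $\R^n$, definable in a polynomially bounded o-minimal structure. We construct a single function $V(x)=\frac12|x|^2\log|x|+O(|x|^2)$ such that $\langle\partial V,\partial f_i\rangle=f_i\log|f_i|+O(|f_i|)$ on the whole space, for every $i$. This property characterizes polynomially bounded structures. It provides a common Lyapunov function both at a common minimum and at infinity. It follows that switching between definable subgradient flows never destroys stability, and that \L ojasiewicz's convergence theorem survives arbitrary switching, although the length may become infinite. We also prove the boundedness of switched flows and of stochastic subgradient iterates under coercivity assumptions.
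\end{abstract}

\maketitle

\section{Introduction}

Unless stated otherwise, the word \textit{definable} refers to a fixed polynomially bounded o-minimal structure on the real field (see \cite{vdDM}), such as that of semi-algebraic or of globally subanalytic sets. Our local statements thus apply to all subanalytic germs. We write $|\cdot|$ for the Euclidean norm and $\B$ for the closed unit ball, and we put $0\log0=0$.

\begin{dfn}
The \textit{Clarke subgradient} $\partial f(x)$ of a locally Lipschitz function is the convex hull of the limits of $\nabla f(x_k)$, where $x_k\to x$ are points of differentiability \cite{Cl}. For a closed set $A\subset\R^n$, let $m_A(x)$ be the set of points of $A$ closest to $x$. The \textit{normal space} $N_A(y)$ at $y\in A$ is the linear span of all limits $\lim s_k(x_k-y_k)$ with $s_k>0$ and $m_A(x_k)\ni y_k\to y$. For $y\notin A$ we put $N_A(y)=\{0\}$.
\end{dfn}

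\begin{ex}
If $f\geq0$ is homogeneous of positive degree, Euler's identity shows that $|x|^2$ does not increase along $-\nabla f$. So all such functions share a Lyapunov function. This choice already fails for $f=(x_2-x_1^2)^2$, since $\langle\nabla f(x),x\rangle<0$ when $x_1^2<x_2<2x_1^2$. There is, however, a form of Euler's identity in which no degree appears: for $V=\sum_jx_j^2(\frac12\log|x_j|-\frac14)$, \textit{every} monomial $f$ satisfies $\langle\nabla V,\nabla f\rangle=f\log|f|$.
\end{ex}

Denkowski and Pe\l szy\'nska \cite{DP} study \L ojasiewicz inequalities for definable multifunctions, with $m_A$ and $\partial f$ as leading examples. The main use of such inequalities is dynamical. Bounded trajectories of $-\partial f$ have finite length \cite{L,K,BDL}, and the stable equilibria of an analytic gradient are the local minima \cite{AK}. These arguments handle one function at a time, because they use $f$ itself as the Lyapunov function. When several flows act in turn, each may undo the progress of the others, and in general switching between stable systems can produce an unstable one \cite{LM}. For convex functions with a common minimizer, the distance to that point rules this out (see \cite{GS}). Our central result replaces convexity by definability, both locally and globally.

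\begin{thm}\label{euler}
Let $f_1,\dots,f_p\colon\R^n\to\R$ be locally Lipschitz and definable, let $A_1,\dots,A_q\subset\R^n$ be closed and definable, and let $a\in\R^n$. Then there are a locally Lipschitz function $V\colon\R^n\to\R$ and a constant $C>0$ such that for all $x\in\R^n$ and $w\in\partial V(x)$:
\begin{enumerate}
\item $\big|V(x)-\frac12|x-a|^2\log|x-a|\big|\leq C|x-a|^2$;
\item $\big|\langle w,v\rangle-f_i(x)\log|f_i(x)|\big|\leq C|f_i(x)|$ for all $i$ and $v\in\partial f_i(x)$;
\item $\langle w,\nu\rangle=0$ for all $j$ and $\nu\in N_{A_j}(x)$.
\end{enumerate}
\end{thm}

By a \textit{trajectory} we mean a locally absolutely continuous curve $z\colon[0,T)\to\R^n$, $T\leq\infty$, such that
\begin{equation}\label{switch}
-z'(t)\in\sum_i\alpha_i(t)\,\partial f_i(z(t))+\sum_jN_{A_j}(z(t))\quad\text{a.e.}
\end{equation}
for some locally integrable $\alpha_i\geq0$. The weights are otherwise arbitrary. The normal spaces allow for constraints, in particular for gradients on definable submanifolds.

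\begin{thm}\label{flows}
Let $f_i$ and $A_j$ be as above and let $\varepsilon>0$.
\begin{enumerate}
\item There is $C>0$ such that for every trajectory and all $s<t$,
$$|z(t)-z(s)|^2\leq C\int_s^t\sum_i\alpha_i\,|f_i(z)|\,d\tau.$$
\item If every $f_i$ has a local minimum at $a$, there is $\delta>0$ such that every trajectory with $|z(0)-a|<\delta$ satisfies $|z(t)-a|\leq(1+\varepsilon)|z(0)-a|$ and has a limit $b$ as $t\to T$. Moreover, $f_i(b)=f_i(a)$ whenever $\int\alpha_i=\infty$.
\item If every $f_i$ is coercive, i.e.\ tends to $+\infty$ at infinity, there is $R>0$ such that every trajectory satisfies $|z(t)|\leq(1+\varepsilon)|z(0)|+R$. If $\int\sum\alpha_i=\infty$, then eventually $|z(t)|\leq R$.
\end{enumerate}
\end{thm}

Discrete counterparts are given in the last section. One of them proves, for a class of coercive finite sums, the boundedness of stochastic subgradient iterates, which is a hypothesis in the convergence theory of \cite{DDKL}.

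The closest earlier work known to us is that of Kirchheim, Kopeck\'a and M\"uller \cite{KKM1,KKM2}. For projections onto finitely many linear subspaces, they bound the squared diameter of an orbit by the sum of its squared steps. The idea of seeking a function whose gradient is tangent to the given sets comes from their work. Lai and Song \cite{LS} have used Lipschitz stratifications to bound the diameter of subgradient sequences of a single function.

The proof of Theorem \ref{euler} has three steps. In Section \ref{lip} we introduce a multifunction $K$ that measures the errors we can afford. In Section \ref{field} we find a vector field satisfying (2) and (3). In Section \ref{integr} we show that this field is a gradient modulo $K$. The symbols $C$, $O(\cdot)$ and $\lesssim$ refer to constants that depend only on the fixed data, and not on the points considered or on the length of a sequence.

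\section{Lipschitz vector fields}\label{lip}

A \textit{stratification} of a closed definable set $X$ of dimension $m$ is a filtration $X^0\subset\dots\subset X^m=X$ by closed definable sets such that each $M^j=X^j\setminus X^{j-1}$ is empty or a $\mathscr C^1$ submanifold of dimension $j$ (here $X^{-1}=\varnothing$). It is \textit{compatible} with $Y$ if $Y$ is a union of connected components of the sets $M^j$. For $x\in M^j$ we put $T_x=T_xM^j$ and $\rho(x)=d(x,X^{j-1})$, with $\rho=0$ on $X^0$. A vector field $w$ on a subset of $X$ is \textit{stratified} if $w(x)\in T_x$ for all $x$.

We use the existence of Lipschitz stratifications in the sense of Mostowski \cite{Mo}. It is due to Parusi\'nski \cite{P2} for subanalytic sets and to Nguyen and Valette in our setting.

\begin{thm}[{\cite[Theorem 2.6]{NV}, \cite[Proposition 1.5]{P1}}]\label{NV}
Let $X$ be compact and definable. Given finitely many definable subsets, one of which is a point, there are a stratification of $X$ compatible with them and a constant $C$ with the following property. If $j\geq1$ and $X^{j-1}\subset W\subset X^j$, every stratified $L$-Lipschitz field on $W$ extends to a stratified $CL$-Lipschitz field on $X$.
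\end{thm}

For a stratification of $\R^m$ with $0\in X^0$, put
\begin{gather*}
K(x)=\{w(x)\mid w\text{ is a stratified $1$-Lipschitz field on }\R^m\},\\
\|h\|_x=\max_{k\in K(x)}\langle k,h\rangle .
\end{gather*}
The set $K(x)\subset T_x\cap|x|\B$ is convex and symmetric, and it is compact by the Arzel\`a--Ascoli Theorem. Thus $\|\cdot\|_x$ is a seminorm vanishing on $T_x^\perp$. Clearly,
\begin{equation}\label{haus}
K(y)\subset K(x)+|x-y|\B,\qquad \|h\|_y\leq\|h\|_x+|x-y||h|.
\end{equation}
We need a non-compact version of Theorem \ref{NV} (compare \cite{HY}).

\begin{prop}\label{global}
Given finitely many definable subsets of $\R^m$, there is a stratification of $\R^m$ compatible with them such that $0\in X^0$ and
\begin{equation}\label{big}
T_x\cap\rho(x)\B\subset CK(x),\qquad x\in\R^m.
\end{equation}
\end{prop}

\begin{proof}
Let $\sigma\colon\mathbb S^m\setminus\{o\}\to\R^m$ be the stereographic projection from the north pole $o$. Write $\hat x=\sigma^{-1}(x)$ and $\kappa(x)=\sqrt{1+|x|^2}$. Then $d_{\hat x}\sigma$ multiplies lengths by $\kappa(x)^2/2$, and
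$$|\hat x-o|=\frac2{\kappa(x)},\qquad|\hat x-\hat y|=\frac{2|x-y|}{\kappa(x)\kappa(y)}.$$
Apply Theorem \ref{NV} to the sphere, the pre-images of our sets and the two poles. Transport the stratification by $\sigma$.

Let $w$ be a stratified $1$-Lipschitz field on the sphere. As $w(o)=0$, we have $|w(\hat x)|\leq2/\kappa(x)$. The map $\sigma$ is the restriction of an inversion centred at $o$, whose first two derivatives at $\hat x$ are $O(\kappa^2)$ and $O(\kappa^3)$. So the local Lipschitz constant of $x\mapsto d_{\hat x}\sigma(w(\hat x))$ is $\lesssim\kappa^{-2}(\kappa^3\kappa^{-1}+\kappa^2)\lesssim1$. This field is therefore $C$-Lipschitz on $\R^m$.

Let $x\in M^j$, $j\geq1$, and let $\hat\rho$ be the distance from $\hat x$ to $\sigma^{-1}(X^{j-1})\cup\{o\}$. Extend the field that vanishes on this set and takes at $\hat x$ a given tangent value of length at most $\hat\rho$. This gives $T_x\cap\kappa(x)^2\hat\rho\,\B\subset CK(x)$. Finally, $\kappa(y)\leq\kappa(x)+|x-y|$ yields $\kappa(x)^2|\hat x-\hat y|\geq\min\{|x-y|,\kappa(x)\}$. Since $\rho(x)\leq|x|\leq\kappa(x)$, we get $\kappa(x)^2\hat\rho\geq\rho(x)$.
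\end{proof}

\begin{lem}\label{flat}
Each $M^j$ is a finite union of sets $P$ such that
$$\rho(y)|x-y|\lesssim\|x-y\|_y,\qquad x,y\in P.$$
\end{lem}

\begin{proof}
By \cite{KP} there is a constant $\mu$, depending only on $m$, such that every definable subset of $\R^m$ is a finite union of sets in which any two points $x,y$ are joined by an arc of length at most $\mu|x-y|$. Split $M^j$ into finitely many definable parts on each of which the orthogonal projections onto the spaces $T_x$ differ by at most $1/(2\mu)$ in norm. Then apply this decomposition to each part. For $x,y$ in one of the resulting sets, integration along the arc shows that the component of $x-y$ normal to $T_y$ has length at most $|x-y|/2$. So the tangent component has length at least $|x-y|/2$, and \eqref{big} applies.
\end{proof}

\section{The Euler field}\label{field}

We first solve the Euler identity separately at each point, with a uniform constant.

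\begin{lem}\label{amoeba}
Let $S$ be a definable $\mathscr C^1$ submanifold of a Euclidean space, and let $g_1,\dots,g_r\colon S\to(0,\infty)$ be definable and $\mathscr C^1$. There is $C$ such that for every $x\in S$ some $\xi\in T_xS$ satisfies
$$|d_xg_i(\xi)-g_i(x)\log g_i(x)|\leq Cg_i(x),\qquad i=1,\dots,r.$$
\end{lem}

\begin{proof}
Put $G=(\log g_1,\dots,\log g_r)$. We have to bound the distance from $G(x)$ to the image of $d_xG$. This amounts to bounding $h(\nu,x)=\langle\nu,G(x)\rangle$ on
$$\Lambda=\Big\{(\nu,x)\in\mathbb S^{r-1}\times S\ \Big|\ \sum\nu_i\,d_xg_i/g_i(x)=0\Big\}.$$
This set is definable, even though $h$ need not be. Along any $\mathscr C^1$ path in $\Lambda$ we have
\begin{equation}\label{dh}
h'=\langle\nu',G(x)\rangle.
\end{equation}

Consider one cell of a $\mathscr C^1$ cell decomposition of $\Lambda$ and its projection $D\subset\mathbb S^{r-1}$. The fibres over $D$ are $\mathscr C^1$ cells, so $h$ is constant on them by \eqref{dh}. The cell has a definable $\mathscr C^1$ section over $D$, and it suffices to bound $h$ on this section. We may assume $k=\dim D>0$. By the parametrization theorem \cite[Theorem 2.3]{PW}, $D$ is covered by the images of finitely many definable $\mathscr C^1$ maps $\varphi\colon(0,1)^k\to D$ with bounded derivatives. Fix one of them, let $(\varphi(s),x(s))$ be the corresponding point of the section, and put $H(s)=h(\varphi(s),x(s))$.

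The maximum of $\sum(g_i+1/g_i)(x(s))$ over $[\tau,1-\tau]^k$ is a finite, monotone, definable function of $\tau\in(0,\frac12]$. By polynomial boundedness it is $O(\tau^{-l})$ for some $l$. Hence \eqref{dh} gives $|\nabla H|\lesssim\log(1/\tau)$ on $[\tau,1-\tau]^k$. Integrating along the segment from the centre $s_0$ of the cube to any point $s$, we obtain
$$|H(s)-H(s_0)|\lesssim\int_0^1\log\frac2{1-t}\,dt<\infty.\qedhere$$
\end{proof}

Fix a stratification as in Proposition \ref{global}, and put $\Omega(h)=h\log|h|$ for $h\in\R^m$.

\begin{lem}\label{finite}
For every $l$ there is $C_l$ such that every set $Z\subset\R^m$ with at most $l$ points carries a stratified field $\xi$ with
$$|\xi(x)-\xi(y)-\Omega(x-y)|\leq C_l|x-y|,\qquad x,y\in Z.$$
\end{lem}

\begin{proof}
We may assume that $Z=\{z_1,\dots,z_l\}$ has exactly $l$ points. Take a $\mathscr C^1$ cell decomposition of $(\R^m)^l$ compatible with the products $M^{j_1}\times\dots\times M^{j_l}$, and such that every coordinate of every difference $z_i-z_k$ has constant sign on each cell. On each cell apply Lemma \ref{amoeba} to the absolute values of those coordinates that do not vanish. The resulting tangent vector $(\xi_1,\dots,\xi_l)$ has $\xi_i\in T_{z_i}$. For $h=z_i-z_k$, the $s$-th coordinate of $\xi_i-\xi_k$ equals $h_s\log|h_s|+O(|h_s|)$, and this is also true when $h_s$ vanishes on the cell. It remains to note that $0\leq|h_s|\log(|h|/|h_s|)\leq|h|$.
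\end{proof}

We cannot let $l$ tend to infinity here. However, the solutions on different finite sets agree modulo $K$, and this is enough.

\begin{prop}\label{u}
There is a stratified field $u$ on $\R^m$ (\footnote{No continuity of $u$ is claimed or needed.}) such that
\begin{equation}\label{two}
u(x)-u(y)-\Omega(x-y)\in C\big(K(x)+|x-y|\B\big),\qquad x,y\in\R^m.
\end{equation}
\end{prop}

\begin{proof}
For $x\in M^j$, $j\geq1$, choose a closest point $\pi(x)\in X^{j-1}$. The chain $Z_x=\{x,\pi(x),\pi^2(x),\dots\}$ has at most $m+1$ points and ends in $X^0$.

We claim that every stratified $1$-Lipschitz field $\eta$ on $Z_x$ satisfies $\eta(x)\in CK(x)$. At the last point of the chain $\eta$ vanishes. Suppose that $\eta(\pi(y))\in C'K(\pi(y))$ for some $y\in Z_x$. By \eqref{haus} there is $k\in C'K(y)$ with $|k-\eta(\pi(y))|\leq C'\rho(y)$. Then $\eta(y)-k$ lies in $T_y$ and has length at most $(1+C')\rho(y)$. So $\eta(y)\in C''K(y)$ by \eqref{big}. The claim follows after at most $m$ steps.

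Apply Lemma \ref{finite} with $l=2m+2$. Choose a field $\xi_x$ on each $Z_x$ and put $u(x)=\xi_x(x)$. Given $x$ and $y$, choose also a field $\xi$ on $Z_x\cup Z_y$. The field $\xi-\xi_x$ is $2C_l$-Lipschitz on $Z_x$, so $\xi(x)-u(x)\in CK(x)$. Likewise $\xi(y)-u(y)\in CK(y)$. Now \eqref{two} follows from the inequality for $\xi$ and from \eqref{haus}.
\end{proof}

We now specify the stratification. Take the data of Theorem \ref{euler}, with $a=0$ after a translation. By polynomial boundedness, $|f_i|+|\nabla f_i|\lesssim\kappa^l$ at the points of differentiability, for some integer $l$, where again $\kappa(x)=\sqrt{1+|x|^2}$. Thus $\kappa$ and the functions $g_i=f_i/\kappa^l$ are globally Lipschitz. Put $m=n+1$ and identify $\R^n$ with $\R^n\times\{0\}$. From now on the stratification is compatible with $\R^n$, with the sets $A_j$, and with the graphs of $\kappa,g_1,\dots,g_p$. In particular, $T_x\subset\R^n$ for $x\in\R^n$.

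\begin{prop}\label{pair}
For $x\in\R^n$ we have $N_{A_j}(x)\perp T_x$. Moreover, for $v\in\partial f_i(x)$,
\begin{equation}\label{pairing}
\|v\|_x\lesssim|f_i(x)|,\qquad\langle u(x),v\rangle=f_i(x)\log|f_i(x)|+O(|f_i(x)|).
\end{equation}
\end{prop}

\begin{proof}
By \eqref{big}, each $T_x$ is spanned by the values at $x$ of continuous stratified fields. Hence a limit of vectors orthogonal to $T_{y_k}$, with $y_k\to x$, is orthogonal to $T_x$. If $y\in m_{A_j}(z)$, then $z-y\perp T_y$, because the stratum through $y$ lies in $A_j$. This proves the first assertion.

Let $g$ be one of $\kappa,g_1,\dots,g_p$, let $v\in\partial g(x)$, and put $\bar x=(x,g(x))$ and $\omega=(v,-1)$. Then $|\omega|\lesssim1$ and $\omega\perp T_{\bar x}$. Indeed, orthogonality is clear for $v=\nabla g(x)$ at a point of differentiability, and it passes to limits and convex combinations. By \eqref{haus},
$$\|v\|_x=\|\omega\|_x\leq\|\omega\|_{\bar x}+|g(x)||\omega|\lesssim|g(x)|.$$
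Next, take the scalar product of \eqref{two}, written for the pair $\bar x,x$, with $\omega$. Since $\omega$ is orthogonal to $u(\bar x)$ and to $K(\bar x)$, we get $-\langle u(x),v\rangle+g(x)\log|g(x)|=O(|g(x)|)$. So \eqref{pairing} holds for $g$.

It follows for $f_i$ from the identities $\partial f_i=\kappa^l\partial g_i+lf_i\nabla\kappa/\kappa$ and $f_i\log|f_i|=\kappa^lg_i\log|g_i|+lf_i\log\kappa$.
\end{proof}

\section{Integration along polygons}\label{integr}

Put $Q(h)=\frac12|h|^2\log|h|$ and, for $x,y\in\R^m$,
\begin{align*}
c(x,y)&=\langle u(y),x-y\rangle+Q(x-y),\\
e(x,y)&=|x-y|^2+\|x-y\|_x+\|x-y\|_y.
\end{align*}
We want $c(x,y)$ to be the increment $V(x)-V(y)$, up to an error $O(e(x,y))$. By \eqref{haus},
\begin{equation}\label{oneend}
e(x,y)\leq2|x-y|^2+2\|x-y\|_y.
\end{equation}

\begin{lem}\label{three}
For all $x,y,z$ we have $e(x,z)\leq4(e(x,y)+e(y,z))$ and
$$|c(x,y)+c(y,z)-c(x,z)|\lesssim\|x-y\|_y+|x-y|\big(|x-y|+|y-z|\big).$$
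The right-hand side is $\lesssim e(x,y)+e(y,z)$.
\end{lem}

\begin{proof}
Put $g=x-y$ and $h=y-z$. By \eqref{haus},
$$e(x,z)\leq2(|g|+|h|)^2+2\|g\|_y+2\|h\|_y,$$
which gives the first inequality. Next, by \eqref{two},
\begin{gather*}
c(x,y)+c(y,z)-c(x,z)=R(g,h)+O(\|g\|_y+|g||h|),\\
\text{where}\quad R(g,h)=\langle\Omega(h),g\rangle+Q(g)+Q(h)-Q(g+h).
\end{gather*}
We have $R(tg,th)=t^2R(g,h)$ for $t>0$, because the coefficient of $t^2\log t$ is $\langle h,g\rangle+\frac12(|g|^2+|h|^2-|g+h|^2)=0$. If $|g|+|h|=1$, then $|R(g,h)|\lesssim|g|$, since $\Omega$ is bounded and $Q$ is Lipschitz on $\B$. Hence $|R(g,h)|\lesssim|g|(|g|+|h|)$ in general.
\end{proof}

For a finite sequence $\gamma=(z_0,\dots,z_N)$ put
\begin{gather*}
E(\gamma)=\sum_{k=1}^Ne(z_{k-1},z_k),\qquad I(\gamma)=\sum_{k=1}^Nc(z_{k-1},z_k),\\
D(\gamma)=e(z_0,z_N)+|I(\gamma)-c(z_0,z_N)|.
\end{gather*}
Iterating Lemma \ref{three} bounds $D$ by a multiple of $E$, but the factor grows with $N$. The main point is that this growth can be avoided.

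\begin{thm}\label{polygon}
There is $C_0$ such that $D(\gamma)\leq C_0E(\gamma)$ for every finite sequence $\gamma$ in $\R^m$.
\end{thm}

\begin{proof}
Call a family of sequences \textit{good}, with constant $L$, if $D\leq LE$ on it. Call a set good if the family of all sequences in it is good. Points are good. By Lemma \ref{three}, so is the family of all sequences with at most three steps.

\smallskip
\textit{Step 1: cutting.} Cut $\gamma$ into consecutive portions, and let $\gamma'$ be the sequence of cut points, including both ends. Suppose that the portions are good with constant $L$ and that $\gamma'$ is good with constant $L'$. Then $E(\gamma')\leq LE(\gamma)$ and $|I(\gamma)-I(\gamma')|\leq LE(\gamma)$. Hence $\gamma$ is good with constant $L+LL'$. In particular, a good family stays good if we allow one arbitrary point to be added at each end of its sequences.

\smallskip
\textit{Step 2: unions.} If $P$ and $P'$ are good, then so is $P\cup P'$, with a constant controlled by theirs. Indeed, cut a sequence in $P\cup P'$ at all its terms that lie in $P$. Each portion lies in $P'$ except possibly for its ends. The sequence of cut points lies in $P$ except possibly for its ends. So Step 1 applies.

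\smallskip
\textit{Step 3: balls.} We claim that the sets $X^j\cap(b+\frac12\rho(b)\B)$, for $b\in M^j$ and $j\geq1$, are good with a constant independent of $b$. Put $r=\rho(b)$. The ball misses $X^{j-1}$, so by Step 2 it suffices to consider a sequence $\gamma$ lying in the ball and in one of the sets $P$ of Lemma \ref{flat}. Put $h_k=z_{k-1}-z_k$. Since $\rho(z_k)\geq r/2$, we have
$$r\sum|h_k|\lesssim\sum\|h_k\|_{z_k}\leq E(\gamma).$$
All mutual distances are at most $r$. So \eqref{oneend} and \eqref{haus} give
$$e(z_0,z_N)\leq4r\sum|h_k|+2\sum\|h_k\|_{z_k}\lesssim E(\gamma).$$
Furthermore,
$$I(\gamma)-c(z_0,z_N)=\sum_k\big(c(z_{k-1},z_k)+c(z_k,z_N)-c(z_{k-1},z_N)\big),$$
and by Lemma \ref{three} the $k$-th term is $O(\|h_k\|_{z_k}+r|h_k|)$. This proves the claim.

\smallskip
\textit{Step 4: induction.} The finite set $X^0$ is good by Step 2. Assume that $X^{j-1}$ is good, put $\delta(x)=d(x,X^{j-1})$, and let $\gamma$ be a sequence in $X^j$. Let $y_0=z_0$, and let $y_{i+1}$ be the first term of $\gamma$ after $y_i$ with
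$$|y_{i+1}-y_i|>\delta(y_i)/2.$$
The process stops at some $y_s$. Cut $\gamma$ at these terms. Except possibly for its last point, each portion lies in a ball as in Step 3, or is constant if $\delta(y_i)=0$. By Step 1 it is therefore enough to show that $\beta=(y_0,\dots,y_s)$ is good with a uniform constant. We may assume $s\geq1$.

Put $e_i=e(y_i,y_{i+1})$ and let $y_i'$ be a point of $X^{j-1}$ closest to $y_i$. Then $y_i-y_i'\perp T_{y_i'}$, so $e(y_i,y_i')\leq2\delta(y_i)^2$ by \eqref{oneend}. Both $\delta(y_i)$ and $\delta(y_{i+1})$ are at most $3|y_{i+1}-y_i|$. Together with Lemma \ref{three}, this gives
$$e(y_i,y_i')+e(y_i',y_{i+1}')+e(y_{i+1}',y_{i+1})\lesssim e_i.$$
By the same lemma,
\begin{gather*}
c(y_i,y_{i+1})=c(y_i,y_i')+c(y_i',y_{i+1}')+c(y_{i+1}',y_{i+1})+O(e_i),\\
c(y_i',y_i)+c(y_i,y_i')=O(e_i).
\end{gather*}
Sum over $i<s$. The sequence $\beta'=(y_0,y_0',y_1',\dots,y_s',y_s)$ has the same ends as $\beta$, and we obtain
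$$E(\beta')\lesssim E(\beta),\qquad|I(\beta')-I(\beta)|\lesssim E(\beta).$$
Apart from its ends, $\beta'$ lies in $X^{j-1}$, so $D(\beta')\lesssim E(\beta')$. Hence $D(\beta)\lesssim E(\beta)$. Thus $X^j$ is good, and finally so is $X^m=\R^m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{euler}]
Define
$$V(x)=\inf\{I(\gamma)+C_0E(\gamma)\mid\gamma\text{ starts at $x$ and ends at }0\}.$$
By Theorem \ref{polygon}, $V(x)\geq c(x,0)$. So $V$ is finite and $V(0)=0$. Adding one point at the beginning of a sequence gives $V(x)\leq c(x,y)+C_0e(x,y)+V(y)$. Exchange $x$ and $y$, and note that $c(x,y)+c(y,x)=O(e(x,y))$ by Lemma \ref{three}. We obtain
\begin{equation}\label{taylor}
V(x)-V(y)=\langle u(y),x-y\rangle+Q(x-y)+O\big(|x-y|^2+\|x-y\|_y\big).
\end{equation}
For $y=0$ this is assertion (1), since $u(0)=0$ and $K(0)=\{0\}$. By \eqref{two} with $y=0$, the field $u$ is locally bounded. So $V$ is locally Lipschitz.

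Restrict $V$ to $\R^n$. At a point of differentiability $y$, formula \eqref{taylor} gives $\langle\nabla V(y)-u(y),h\rangle\leq C\|h\|_y$ for all $h\in\R^n$. This means that $\nabla V(y)\in u(y)+CK(y)$. Let $y\to x$ and use \eqref{haus} and \eqref{two}. As $K(x)$ is compact and convex, we get
$$\partial V(x)\subset u(x)+C'K(x)\subset T_x.$$
Assertions (2) and (3) now follow from Proposition \ref{pair}.
\end{proof}

\begin{rem}
Theorem \ref{euler} characterizes polynomially bounded structures among the o-minimal ones. Any other defines the exponential \cite{Mi}, and hence the functions $f_1(x)=x$ and $f_2(x)=\exp(-1/|x|)$ on $\R$. For almost all $x>0$, assertion (2) would give both $V'(x)=x\log x+O(x)$ and $V'(x)=-x+O(x^2)$, which is impossible. We do not know whether parts (2) and (3) of Theorem \ref{flows} hold in every o-minimal structure.
\end{rem}

\section{Switched subgradient flows}

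We begin with two examples. The first shows that Theorem \ref{flows} does not follow from a \L ojasiewicz inequality for each function separately. The second shows that it cannot be proved by bounding the length.

\begin{ex}
In polar coordinates on $\R^2$, let $\psi_i=\theta-\log r+2\pi i/3$ and $f_i=r\exp(3\sin\psi_i)$ for $i=1,2,3$, with $f_i(0)=0$. These non-definable functions are Lipschitz and coercive, and $|\nabla f_i|\geq\mathrm{const}>0$ off the origin. So each of the three flows reaches the origin in finite time. However, $\partial f_i/\partial r=(1-3\cos\psi_i)f_i/r$, and at every point $\cos\psi_i\geq\frac12$ for some $i$. The weights $\alpha_i=\max\{3\cos\psi_i-1,0\}$ thus give $r'\geq\mathrm{const}>0$. The corresponding trajectories run from arbitrarily near the origin to infinity.
\end{ex}

\begin{ex}
Let $f_1(x,y)=|y|$ and $f_2(x,y)=|y-x^2|$. From $(x_k,0)$, with $x_k>0$, follow $-\nabla f_2=(-2x,1)$ up to the parabola. Then follow $-\nabla f_1$ down to $(x_{k+1},0)$, and repeat. We have $x_{k+1}=x_k\exp(-2x_{k+1}^2)$, so $x_k\to0$. The length of this trajectory is at least $\sum x_{k+1}^2=\frac12\sum\log(x_k/x_{k+1})=\infty$.
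\end{ex}

\begin{proof}[Proof of Theorem \ref{flows}]
(1) By Proposition \ref{pair}, $\|z'\|_z\lesssim\sum\alpha_i|f_i(z)|$ almost everywhere. If $z$ has length $\ell$ on $[t_1,t_2]$, then \eqref{haus} gives
$$e(z(t_1),z(t_2))\leq3\ell^2+2\int_{t_1}^{t_2}\|z'\|_z\,d\tau.$$
Apply Theorem \ref{polygon} to the values of $z$ on a partition of $[s,t]$, and let the mesh tend to zero. The sum of the terms $\ell^2$ tends to zero, and (1) follows.

In the other two parts we use the chain rule \cite{Cl}: for almost every $t$ we have $(V\circ z)'(t)=\langle w,z'(t)\rangle$ for some $w\in\partial V(z(t))$. Below, $C$ is the constant of Theorem \ref{euler}.

(2) We may assume that $a=0$ and $f_i(0)=0$. Put $W=-V$ and $\phi_\pm(s)=s^2(\frac12\log(1/s)\pm C)$, so that $\phi_-(|x|)\leq W(x)\leq\phi_+(|x|)$. Choose $r>0$ so small that $\phi_-$ increases on $[0,r]$ and $0\leq f_i\leq\exp(-C-1)$ on $r\B$. In particular, $W\geq0$ on $r\B$. For small $s>0$ we have $\phi_-((1+\varepsilon)s)>\phi_+(s)$. So there is $\delta>0$ such that
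\begin{equation}\label{trap}
|x_0|<\delta,\ |x|\leq r,\ W(x)\leq W(x_0)\ \Longrightarrow\ |x|\leq(1+\varepsilon)|x_0|\leq r/2.
\end{equation}
As long as $z(t)\in r\B$, Theorem \ref{euler} gives
$$(W\circ z)'\leq\sum\alpha_if_i(z)\big(\log f_i(z)+C\big)\leq-\sum\alpha_if_i(z).$$
By \eqref{trap}, a trajectory with $|z(0)|<\delta$ never reaches the sphere of radius $r$ and satisfies the stated bound. Moreover, $\int_0^T\sum\alpha_if_i(z)\leq W(z(0))<\infty$. By (1) the trajectory has a limit $b$. The finiteness of the integral forces $f_i(b)=0$ when $\int\alpha_i=\infty$.

(3) Take $a=0$. The function $V$ is bounded below, and $V(x)\sim\frac12|x|^2\log|x|$ at infinity. Choose $M$ so large that all $f_i\geq\exp(C+1)$ on $\{V>M\}$. On this set,
$$(V\circ z)'\leq-\sum\alpha_if_i(z)\big(\log f_i(z)-C\big)\leq-\sum\alpha_i.$$
Hence $V(z(t))\leq\max\{V(z(s)),M\}$ for $s\leq t$, and the first assertion follows from the asymptotics of $V$. If $\int\sum\alpha_i=\infty$, the trajectory must enter the bounded set $\{V\leq M\}$, which it cannot leave.
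\end{proof}

A point $a$ is \textit{stable} for a differential inclusion if, for each neighbourhood of $a$, all solutions starting sufficiently near $a$ stay in that neighbourhood.

\begin{cor}
For locally Lipschitz definable functions $f_1,\dots,f_p$, the following conditions are equivalent:
\begin{enumerate}
\item $a$ is stable for each of the inclusions $z'\in-\partial f_i(z)$;
\item each $f_i$ has a local minimum at $a$;
\item $a$ is stable for \eqref{switch}, uniformly over all weights, for any given closed definable sets $A_1,\dots,A_q$.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem \ref{flows} gives (2)$\Rightarrow$(3), and (3)$\Rightarrow$(1) is obvious. For (1)$\Rightarrow$(2) we argue as in \cite{AK}. The function $f=f_i$ has finitely many Clarke critical values \cite{BDLS}. So on a small closed ball $B$ around $a$ it has none other than $f(a)$. Let $z(0)\in B$ satisfy $f(z(0))<f(a)$. The lower semi-continuous function $d(0,\partial f)$ has a positive minimum on $B\cap\{f\leq f(z(0))\}$. Since $(f\circ z)'=-d(0,\partial f(z))^2$ almost everywhere \cite[Section 5]{DDKL}, the solution leaves $B$. So if $a$ is not a local minimum, it is not stable.
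\end{proof}

\section{Discrete iterations}

Formula \eqref{taylor} also controls jumps of any size. Suppose that $x-y=tv+\nu$, where $t\in\R$, $v\in\partial f_i(y)$ and $\nu\in N_{A_j}(y)$. Put $f=f_i(y)$ and $s=|x-y|^2+|tf|$. Proposition \ref{pair}, \eqref{oneend} and \eqref{taylor} give
\begin{equation}\label{jump}
e(x,y)\lesssim s,\qquad V(x)-V(y)=tf\log|f|+Q(x-y)+O(s).
\end{equation}
In particular, for the closest point multifunction that motivates \cite{DP},
$$V(x)-V(y)=\tfrac12d^2\log d+O(d^2),\qquad y\in m_{A_j}(x),\quad d=d(x,A_j).$$

We first use \eqref{jump} at infinity. The stability results of Josz and Lai \cite{JL} for coercive tame functions concern step sizes that are small in terms of a bounded set of initial points. Below, the steps do not depend on the initial point, at the price of a growth condition. This condition holds, for instance, for non-negative Lipschitz functions, for their squares, and for sums of these.

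\begin{thm}\label{bounded}
Let $f_1,\dots,f_p\geq0$ be locally Lipschitz and definable. Assume that for some $L\geq1$ we have $|v|^2\leq L(1+f_i(x))$ whenever $v\in\partial f_i(x)$. Let $z_0\in\R^n$, let $t_k\geq0$ be given numbers, and let
$$z_{k+1}=z_k-t_kv_k,\qquad v_k\in\partial f_{i_k}(z_k).$$
\begin{enumerate}
\item If each $f_i$ is coercive and $t_k\leq1/L$, then $(z_k)$ is bounded for every choice of the indices $i_k$.
\item Suppose only that $\sum f_i$ is coercive and $\sum t_k^2<\infty$. If the $i_k$ are independent and uniformly distributed, and $v_k$ depends only on $i_0,\dots,i_k$, then $(z_k)$ is almost surely bounded.
\end{enumerate}
\end{thm}

\begin{proof}
Let $t=t_k\leq1/L$, $f=f_{i_k}(z_k)$ and $h=z_{k+1}-z_k$. Then $|h|^2\leq t(1+f)\leq1+f$, so $Q(h)\leq\frac t4(1+f)\log(1+f)$. By \eqref{jump} with $y=z_k$,
\begin{equation}\label{drift}
\begin{split}
V(z_{k+1})-V(z_k)&\leq t\big[-f\log f+\tfrac14(1+f)\log(1+f)+C(1+f)\big]\\
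&\leq t\,(C_1-f)
\end{split}
\end{equation}
for a constant $C_1$. In case (1), $V$ therefore does not increase at steps that start outside a fixed ball. Steps that start inside this ball are bounded. As $V$ is coercive, (1) follows.

In case (2) put $F=\frac1p\sum f_i$, and choose $M$ with $\{F\leq C_1\}\subset\{V\leq M\}$. Let $\chi$ be a non-decreasing $\mathscr C^2$ function that vanishes on $(-\infty,M]$ and has derivative $1$ on $[M+1,\infty)$. Write $V_k=V(z_k)$, and let $\mathbb E_k$ denote the expectation given $i_0,\dots,i_{k-1}$. For large $k$, inequality \eqref{drift} yields
$$\chi'(V_k)\,\mathbb E_k(V_{k+1}-V_k)\leq\chi'(V_k)\,t_k\,(C_1-F(z_k))\leq0.$$
The functions $\sqrt{1+f_i}$ are Lipschitz, so $|z_{k+1}-z_k|\lesssim t_k(1+|z_k|)$. Hence there is a fixed ball with the following two properties for all large $k$. If $z_k$ lies outside it, then $V_k,V_{k+1}\geq M+1$. If $z_k$ lies inside it, then $|V_{k+1}-V_k|\lesssim t_k$. In both cases Taylor's formula gives
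$$\mathbb E_k\,\chi(V_{k+1})\leq\chi(V_k)+Ct_k^2.$$
So from some deterministic index on, $\chi(V_k)+C\sum_{l\geq k}t_l^2$ is a non-negative supermartingale. It is almost surely bounded, and hence so is $(z_k)$.
\end{proof}

We end with the local counterpart. It shows that subgradient, proximal and projection steps may be mixed freely, as they may in the convex case.

\begin{thm}\label{local}
Let $f_i\geq0$ and $A_j$ be as in Theorem \ref{euler}, with $f_i(a)=0$ and $a\in A_j$ for all $i,j$. Let $0<\lambda<2$ and $\varepsilon>0$. Consider sequences in which each step is of one of the following types, for some $i$, $j$ and $t\geq0$ depending on $k$:
\begin{itemize}
\item[(a)] $z_{k+1}=z_k-tv$, where $v\in\partial f_i(z_k)$ and $t|v|^2\leq\lambda f_i(z_k)$;
\item[(b)] $z_{k+1}$ minimizes $tf_i+\frac12|\cdot-z_k|^2$;
\item[(c)] $z_{k+1}\in m_{A_j}(z_k)$.
\end{itemize}
There is $\delta>0$ such that every such sequence with $|z_0-a|<\delta$ converges and satisfies $|z_k-a|\leq(1+\varepsilon)|z_0-a|$.
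\end{thm}

\begin{proof}
Let $a=0$, $W=-V$ and $h=z_{k+1}-z_k$. Put $f=f_i(z_k)$ in case (a), $f=f_i(z_{k+1})$ in case (b), and $t=f=0$ in case (c). Let $s_k=|h|^2+tf$. We claim that for small $r>0$, every step with both ends in $r\B$ satisfies
\begin{equation}\label{descent}
e(z_k,z_{k+1})\lesssim s_k\leq W(z_k)-W(z_{k+1}).
\end{equation}
In cases (b) and (c), the vector $-h$ lies in $t\partial f_i(z_{k+1})$ or in $N_{A_j}(z_{k+1})$. Then \eqref{jump} with $y=z_{k+1}$ gives the first inequality, as well as
$$W(z_k)-W(z_{k+1})=tf\log(1/f)+\tfrac12|h|^2\log(1/|h|)+O(s_k).$$
This is at least $s_k$ if $r$ is small.

In case (a) we may assume $0<f<1$, since $f=0$ forces $h=0$. We have $|h|^2\leq\lambda tf$ and $|h|\log(f/|h|)\leq f$. Therefore
$$|h|^2\log(1/|h|)\leq\lambda tf\log(1/f)+t|v|f.$$
Now \eqref{jump} with $y=z_k$ gives the first inequality, as well as
$$W(z_k)-W(z_{k+1})\geq tf\big((1-\lambda/2)\log(1/f)-C\big)\geq3tf\geq s_k$$
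for small $r$. This proves \eqref{descent}.

Decrease $r$ and choose $\delta$ so that $W\geq0$ on $r\B$ and \eqref{trap} holds. Suppose that $|z_k|\leq r/2$ and $W(z_k)\leq W(z_0)$. In cases (b) and (c), comparison with the origin gives $|h|\leq|z_k|$, so $z_{k+1}\in r\B$. The same holds in case (a). Otherwise a smaller $t$ would give a step of type (a) ending on the sphere of radius $r$, contrary to \eqref{descent} and \eqref{trap}.

By induction, \eqref{descent} and the stated bound hold for all $k$. Hence $\sum e(z_k,z_{k+1})\lesssim W(z_0)<\infty$. By Theorem \ref{polygon}, $|z_N-z_k|^2\leq C_0\sum_{l\geq k}e(z_l,z_{l+1})$ for $N\geq k$. So the sequence is Cauchy.
\end{proof}

\begin{rem}
No transversality or regularity is assumed in Theorem \ref{local}. For comparison, for steps of type (c) alternating between two semi-algebraic sets, \cite[Theorem 7.3]{DIL} shows that the cluster points lie in the intersection, while \cite{NR} proves convergence under an additional H\"older regularity condition.
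\end{rem}

\end{document}
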